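# COMPONENT RISK AND ADMISSIBILITY IN MULTIPARAMETER ESTIMATION: A THRESHOLD AT $\log p$

Claude

*Autonomous unpublished manuscript*

## Summary

The mean of a $p$-variate normal distribution with identity covariance is to be estimated under the sum of squared errors, subject to a bound on the risk of each component. It is shown that such a bound can conflict completely with admissibility. For every $\varepsilon>0$ there are minimax estimators, with all component risks at most $1+\varepsilon$, such that any admissible estimators dominating them have maximum component risk at least $(1-o(1))\log p$ as $p\to\infty$. For suitable priors, estimators with bounded component risk save any prescribed fraction, less than one, of the risk of the maximum likelihood estimator. For the same priors, admissible estimators with component risks at most $\gamma\log p$, $\gamma<1$, asymptotically save no fraction of it. The constant is sharp: on any compact set, every estimator of bounded risk is matched to within $O(p/\log p)$ by a proper Bayes estimator with maximum component risk at most $(1+o(1))\log p$. For each fixed bound greater than one, admissibility costs an amount of order $p$ already for exchangeable means drawn from an unknown two-point distribution.

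*Key words and phrases:* Multivariate normal distribution, component risk, admissibility, limited translation, restricted Bayes rule.

## 1. Introduction

The estimator of James and Stein [14] improves on the maximum likelihood estimator (MLE) of $p\geq3$ normal means in total risk, but its risk in a single component can be about $p/4$ times that of the MLE. Efron and Morris [9] introduced limited translation rules to remove this defect. Alam and Mitra [1] proposed another family for the same purpose and gave a condition under which it is minimax. The aim in both cases is a large total saving together with a small maximum component risk (MCR). None of these rules is admissible. The question arises whether this is an accident of their construction, so that a suitable prior would give the same protection and at least the same saving.

Earlier results suggest that it would. For one mean, the best rule under a bound on the maximum risk is itself a Bayes rule (Hodges and Lehmann [12], Bickel [3]). For many means, heavy-tailed hierarchical priors have been used to protect outlying components (Angers and Berger [2]). When component risk is not restricted, fully Bayes rules attain the compound decision benchmark for bounded means (Datta [8], Ignatiadis and Kankanala [13]). Koenker and Gu [16] have recently shown that an empirical version of the Hodges-Lehmann rule attains its oracle risk in the limit, but theirs is a plug-in rule.

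In this paper we show that the answer is negative, and we find where the conflict ends. If the bound on the MCR is at most $\gamma\log p$, with $\gamma<1$, then in the worst case the requirement of admissibility asymptotically costs the *whole* of the attainable saving. If the bound is at least $\gamma\log p$, with $\gamma>1$, it costs only $o(p)$, whatever the prior. This logarithm differs from the familiar one of Bickel [3] and Brown and Low [7]. That one is the price of reducing the risk of a component at a point to order $1/p$, and all estimators must pay it. Here only a fixed fraction of the risk is to be saved, and inadmissible estimators do so with an MCR that does not grow with $p$.

Two families of estimators, $\delta^d$ and $\delta^\Pi$, are introduced in Section 2. The lower bound for admissible estimators is given in Section 3, and its sharpness in Section 4. The priors used for the lower bound are designed as a worst case. Section 5 shows that the conflict is also present in an ordinary empirical Bayes problem. The longer derivations are collected in the Appendix.

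## 2. Estimators $\delta^d$ and $\delta^\Pi$

Let $X$ be distributed as $N_p(\theta,I)$. For an estimator $\delta$ and a proper prior $\Pi$, put

$$R_i(\delta,\theta)=E_\theta(\delta_i-\theta_i)^2,\qquad R(\delta,\theta)=\sum_{i=1}^pR_i(\delta,\theta),$$

$$\operatorname{MCR}(\delta)=\sup_{i,\theta}R_i(\delta,\theta),\qquad r(\delta,\Pi)=\frac1p\int R(\delta,\theta)\,\Pi(d\theta).$$

Admissibility, domination and minimaxity refer to $R$ and to the class of all estimators. Thus $\delta$ is minimax if $R(\delta,\theta)\le p$ for all $\theta$, and always $\operatorname{MCR}(\delta)\ge1$.

We write $\ell=\log p$. Limits are taken as $p\to\infty$, and $p$ is assumed large whenever $\ell$ appears. The letters $Z$ and $W$ denote independent standard normal vectors, $\phi_v$ is the $N(0,vI)$ density in the appropriate dimension, $\phi=\phi_1$, and KL denotes Kullback-Leibler divergence.

An estimator is generalized Bayes if, almost everywhere,

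$$\delta(x)=x+\nabla\Psi(x),\qquad \Psi(x)=\log\int\phi(x-t)\,\nu(dt),\tag{2.1}$$

for a measure $\nu$ which makes $\Psi$ finite everywhere. Every admissible estimator is generalized Bayes (Brown [6], Theorem 3.1.1). More generally, we call $\delta$ a *gradient estimator* if $\delta(x)=x+\nabla\Psi(x)$ almost everywhere for some locally Lipschitz $\Psi$. This class also contains the penalized least squares estimators.

Let $\delta$ be a gradient estimator with $D^2=\operatorname{MCR}(\delta)<\infty$. Put $g=\nabla\Psi$, and let $b(\theta)=E_\theta g(X)$ be the bias. Since $1+\partial_ib_i=E_\theta(\delta_i-\theta_i)(X_i-\theta_i)$, we have

$$|b_i|\le D,\qquad E_\theta g_i^2\le4D^2,\qquad(1+\partial_ib_i(\theta))^2\le R_i(\delta,\theta).\tag{2.2}$$

The Gaussian Poincaré inequality, $\operatorname{Var}f(Z)\le E|\nabla f(Z)|^2$, shows that $\Psi(X)$ is square integrable. By Fubini's theorem,

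$$\bar\Psi(\theta)=E_\theta\Psi(X)\quad\text{satisfies}\quad\nabla\bar\Psi=b.\tag{2.3}$$

*The estimator $\delta^d$.* Fix $n\geq1$, and let $d$ be an estimator of an $n$-variate mean. It may be, for example, one of the rules of [1] or [9]. Divide the first $n\lfloor p/n\rfloor$ coordinates into blocks of size $n$. For each block $B$, let $\hat c^B\in\mathbb R^n$ be a target computed from the observations *outside* $B$. Put

$$\delta^d_B(X)=\hat c^B+d(X_B-\hat c^B),\tag{2.4}$$

and use $X_i$ for the remaining coordinates. Given the observations outside $B$, the risks within $B$ are those of $d$ at $\theta_B-\hat c^B$. Therefore, whatever the targets, $\operatorname{MCR}(\delta^d)\le\operatorname{MCR}(d)$, and $\delta^d$ is minimax if $d$ is minimax.

*The estimator $\delta^\Pi$.* Let $\epsilon=p^{-1/2}\ell^{-2}$ and $K=(2\log(1/\epsilon))^{1/2}$. Let $\xi$ have independent coordinates, each equal to $0$ with probability $1-\epsilon$ and otherwise having density $\frac12e^{-|t|}$. We denote by $\delta^\Pi$ the Bayes estimator for the convolution of $\Pi$ with the law of $\xi$. It is a unique proper Bayes rule with finite Bayes risk, and so it is admissible.

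Priors like that of $\xi$ are known to give bounded shrinkage (Johnstone and Silverman [15]). We need an explicit bound. The marginal density of $X$ is $\int\prod_ik(x_i-\theta_i)\,\Pi(d\theta)$, where $k=(1-\epsilon)\phi+\epsilon k_1$ and $k_1(z)=\frac12Ee^{-|z-Z_1|}$. We have $|k_1'|\le k_1$ and $k_1(z)\ge\frac12e^{-|z|-1}$. Thus $|k'(z)|\le(K+3)k(z)$ for $|z|\le K+3$, while for $|z|>K+3$

$$\frac{|k'(z)|}{k(z)}\le1+\frac{|z|\phi(z)}{\epsilon k_1(z)}\le1+e^{K^2/2+2|z|-z^2/2}\le1+e^{3/2-K}\le2.$$

Hence, for every $\Pi$,

$$|\delta_i^\Pi(x)-x_i|\le K+3,\qquad\operatorname{MCR}(\delta^\Pi)\le(K+4)^2=\ell+O(\ell^{1/2}).\tag{2.5}$$

## 3. Maximum component risk of admissible estimators

Put

$$q=\ell^4/\sqrt p,\qquad A=\ell^5,\qquad J=\ell^{1/2}-\ell^{1/4},\qquad\rho=\ell\sqrt p,$$

$$v_0=(1+q)^2+qJ^2,\qquad I(v)=\tfrac12\log(1+A/v),\qquad N=\lceil e^{pI(v_0)+2\rho}\rceil.$$

Let $c$ be selected uniformly from a list $c_1,\dots,c_N$ of points of $\mathbb R^p$, which is specified in Lemma 1 of the Appendix. Let $\zeta$ have independent coordinates, equal to $1$ and to $-1$ with probability $q/2$ each, and otherwise to $0$. Let $\sigma$ be uniform on $[1,1+q]$. With $c,\zeta,\sigma,W$ independent, let $\Pi_p$ be the law of

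$$\theta=c+J\zeta+(\sigma^2-1)^{1/2}W.\tag{3.1}$$

THEOREM 3.1. *Fix $n\ge1$. The points $c_j$ and the targets $\hat c^B$ can be chosen so that the following statements hold for every $0<\gamma<1$.*

(i) *For every $n$-variate estimator $d$ with finite MCR, $r(\delta^d,\Pi_p)\to R(d,0)/n$.*

(ii) *If $\delta_p$ are generalized Bayes estimators, in particular admissible ones, with $\operatorname{MCR}(\delta_p)\le\gamma\log p$, then $\liminf r(\delta_p,\Pi_p)\ge1$.*

(iii) *If $\delta_p$ are gradient estimators with $\operatorname{MCR}(\delta_p)\le\gamma\log p$, then $\liminf r(\delta_p,\Pi_p)\ge(1-\sqrt\gamma)^2$.*

The proof is given in the Appendix. Its idea is as follows. The points $c_j$ are just sparse enough for $c$ to be recovered from the data outside a block, which gives (i). With a little more noise, the data become indistinguishable from data generated by a diffuse prior. That noise can be supplied either by increasing $\sigma$ or by lengthening the rare jumps $J\zeta$. For a gradient estimator, the mean of $\Psi$ must fall by about the same amount along both routes. Along the first route the fall measures the amount of shrinkage, and along the second it is limited by the bias of single components. This gives (iii). For a generalized Bayes estimator, an additional counting argument shows that partial shrinkage is impossible as well.

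For illustration, take $n=200$ and let $d$ be the James-Stein estimator, for which $R(d,0)=2$. Then $\delta^d$ is minimax, its MCR is bounded in $p$, and it saves 99 percent of the risk of the MLE in the limit. Admissible estimators whose MCR is as large as $0.99\log p$ save no fraction of it.

The theorem has a consequence in which no prior appears.

COROLLARY 3.2. *For every $M>1$ there are minimax estimators $\delta_p^\circ$ with $\operatorname{MCR}(\delta_p^\circ)\le M$ and with the following property. If $\delta_p$ are admissible and $R(\delta_p,\theta)\le R(\delta_p^\circ,\theta)+o(p)$ uniformly in $\theta$, in particular if $\delta_p$ dominates $\delta_p^\circ$, then*

$$\liminf\operatorname{MCR}(\delta_p)/\log p\ge1.$$

PROOF. Take $n=3$ and $d(x)=(1-w/(1+|x|^2))x$ with $0<w\le2$, a rule of the form used by Stein [20]. Integration by parts gives

$$R(d,\theta)-3=wE_\theta\frac{(w-2)|X|^2-6}{(1+|X|^2)^2}<0.$$

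Since $|d_i(x)-x_i|\le w/2$, we have $\operatorname{MCR}(d)\le(1+w/2)^2\le M$ for small $w$. Let $\delta^\circ_p=\delta^d$. By (i), $\limsup r(\delta_p,\Pi_p)<1$. The conclusion follows from (ii), whose proof applies equally along subsequences. ∎

## 4. Approximating property of $\delta^\Pi$

We now show that a component risk of about $\log p$ is enough.

THEOREM 4.1. *There is an absolute constant $C$ such that the following holds for all $p\ge C$. Let $\Theta\subset\mathbb R^p$ be compact, and let $\delta$ be any estimator whose risk is bounded on $\Theta$. Then there is an admissible proper Bayes estimator $\delta'$ with*

$$\operatorname{MCR}(\delta')\le\log p+C(\log p)^{1/2},\qquad R(\delta',\theta)\le R(\delta,\theta)+Cp/\log p\quad(\theta\in\Theta).$$

The bound on the MCR holds over all of $\mathbb R^p$, and neither bound depends on the size of $\Theta$. We do not claim that $\delta'$ is minimax.

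PROOF. We use the inequality of Fan [10]. Let $\mathcal P$ be a nonempty compact convex set in a Hausdorff topological vector space. Suppose that $f(\Pi,\Pi')$ is lower semicontinuous in $\Pi$ and concave in $\Pi'$, and that $f(\Pi,\Pi)\le\kappa$ on $\mathcal P$. Then some $\Pi$ satisfies $f(\Pi,\Pi')\le\kappa$ for all $\Pi'$.

Let $\mathcal P$ be the set of priors on $\Theta$ with the weak topology, and put

$$f(\Pi,\Pi')=r(\delta^\Pi,\Pi')-r(\delta,\Pi').$$

This is linear in $\Pi'$. It is continuous in $\Pi$, because $\delta^\Pi(x)-x$ is continuous in $\Pi$ and is bounded by (2.5). Lemma 3 of the Appendix gives $f(\Pi,\Pi)\le C/\ell$. Take the prior $\Pi$ supplied by Fan's inequality, put $\delta'=\delta^\Pi$, and let $\Pi'$ range over point masses. ∎

The largest cost of admissibility per component, under a bound $M>1$, is

$$\Delta_p(M)=\sup_\Pi\Big\{\inf_{\substack{\delta\text{ admissible}\\ \operatorname{MCR}(\delta)\le M}}r(\delta,\Pi)-\inf_{\operatorname{MCR}(\delta)\le M}r(\delta,\Pi)\Big\}.$$

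Let $s(M)$ be the supremum of $1-R(d,0)$ over univariate rules $d$ with maximum risk at most $M$. This is the quantity studied by Bickel [3]. Soft thresholding at $(M-1)^{1/2}$ shows that $s(M)>0$, and that $s(M)\to1$ as $M\to\infty$.

No estimator with $\operatorname{MCR}(\delta)\le M$ can save more than $s(M)$ in any component at any $\theta$. Indeed, fix the other means and average $\delta_i$ over the other observations. The result is a univariate rule with no greater risk, and a translation moves $\theta_i$ to $0$.

THEOREM 4.2.

(i) *For fixed $M>1$, $\Delta_p(M)\to s(M)$.*

(ii) *If $M_p\to\infty$ and $\limsup M_p/\log p<1$, then $\Delta_p(M_p)\to1$.*

(iii) *If $\liminf M_p/\log p>1$, then $\Delta_p(M_p)\to0$.*

PROOF. Independent priors with density $\frac w2e^{-w|t|}$ give an admissible estimator with $|\delta_i-x_i|\le w$, and so with MCR at most $(1+w)^2$. Letting $w\to0$, we see that the first infimum in $\Delta_p(M)$ is at most $1$. The second is at least $1-s(M)$. Hence $0\le\Delta_p(M)\le s(M)\le1$. The lower bounds in (i) and (ii) follow from parts (i) and (ii) of Theorem 3.1 with $n=1$.

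For (iii), given $\Pi$ and $\delta$, apply Theorem 4.1 to a compact set $\Theta$ with $M_p\Pi(\Theta^c)\le1/\ell$. This gives $\Delta_p(M_p)\le(C+1)/\ell$ for large $p$. ∎

We have not determined the behavior of $\Delta_p(M_p)$ throughout the window $M_p\sim\log p$.

## 5. Exchangeable means

The priors $\Pi_p$ are elaborate, and the limits in Section 3 are approached slowly. The next result concerns a simple prior, and its lower bound holds in every dimension.

THEOREM 5.1. *Let $M>1$. There are constants $r_0$ and $\kappa>0$, and a random two-point distribution on a bounded interval, with the following properties. Let $\Gamma_p$ be the law of a sample $\theta_1,\dots,\theta_p$ from this random distribution.*

(i) *There are estimators $\delta_p$ with $\operatorname{MCR}(\delta_p)\le M$ and $r(\delta_p,\Gamma_p)\to r_0$.*

(ii) *For every $p$, every gradient estimator $\delta$ with $\operatorname{MCR}(\delta)\le M$, in particular every admissible one, satisfies $r(\delta,\Gamma_p)\ge r_0+\kappa$.*

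PROOF. Write $[z]$ for the unit mass at $z$. Take the rule $d_*$, the measure $\nu_1$ and its atom $z_0$ from Lemma 4 of the Appendix, and let $b_*$ be the bias of $d_*$. We can choose $0<t<1/2$ so that

$$t\le(1-t)\nu_1\{z_0\},\qquad\beta=(1-t)b_*(0)+tb_*(z_0)\ne0.$$

Let $G=(1-t)[0]+t[z_0]$ and $r_0=r(d_*,G)$. Then $d_*$ is Bayes for $G+G'$, where $G'=(1-t)\nu_1-t[z_0]$ is a nonnegative measure carried by $\{\theta:R(d_*,\theta)=M\}$. If a univariate rule $d$ has maximum risk at most $M$, and mean bias $\beta_d$ under $G$, then

$$\begin{aligned}r(d,G)-r_0&\ge\int\big(R(d,\theta)-R(d_*,\theta)\big)(G+G')(d\theta)\\&=\int E_\theta(d-d_*)^2\,(G+G')(d\theta)\ge(\beta_d-\beta)^2.\end{aligned}\tag{5.1}$$

Let $\tau=4|z_0|t\sqrt M/|\beta|$. Define $\Gamma_p$ by $\theta_i=u+\omega z_0\chi_i$, where $u$ is uniform on $[0,\tau]$, $\omega$ is a random sign, and the $\chi_i$ are Bernoulli variables with mean $t$, all independent.

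Given $(u,\omega)$, each observation has mean $u+\omega z_0t$ and third central moment $\omega z_0^3t(1-t)(1-2t)$. Hence the observations other than $X_i$ provide consistent estimates $\hat u$ and $\hat\omega\in\{-1,1\}$. The estimate $\hat u+\hat\omega d_*(\hat\omega(X_i-\hat u))$ has conditional risk $R(d_*,\hat\omega(\theta_i-\hat u))\le M$. Bounded convergence gives (i).

Now let $\delta$ be as in (ii), and put $\bar b(u,\omega)=p^{-1}\sum_iE(b_i(\theta)\mid u,\omega)$. Given $(u,\omega)$, average $\delta_i$ over the other observations. This yields a univariate rule with maximum risk at most $M$, the same mean bias, and no greater Bayes risk. Applying (5.1) after translation and reflection, and then Jensen's inequality, we get

$$r(\delta,\Gamma_p)\ge r_0+\big(E[\omega\bar b(u,\omega)]-\beta\big)^2.$$

Put $\Phi(u,z)=p^{-1}E\bar\Psi(u+z\chi_1,\dots,u+z\chi_p)$ for fixed $u$ and $z$. By (2.2) and (2.3), $\partial_u\Phi(u,\omega z_0)=\bar b(u,\omega)$ and $|\partial_z\Phi|\le t\sqrt M$. Therefore

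$$|E[\omega\bar b(u,\omega)]|=\frac{|\Phi(\tau,z_0)-\Phi(\tau,-z_0)-\Phi(0,z_0)+\Phi(0,-z_0)|}{2\tau}\le\frac{2|z_0|t\sqrt M}{\tau}=\frac{|\beta|}2.$$

Thus (ii) holds with $\kappa=\beta^2/4$. ∎

## Appendix

### *Choice of the points $c_j$*

We use the notation of Section 3. For numbers $\sigma\in[1,1+q]$ and $H>0$, put

$$X(\sigma,H)=c+H\zeta+\sigma Z,\qquad v(\sigma,H)=\sigma^2+qH^2.$$

Under $\Pi_p$, given $\sigma$, the observation is distributed as $X(\sigma,J)$. Let $J'=(J^2+2+q)^{1/2}$. We shall consider the three pairs

$$(\sigma,H)=(1+q,J),\quad(1,J'),\quad(1,J+1).\tag{A.1}$$

The first two have $v(\sigma,H)=v_0$. The third has the value $v_1=v_0+q(2J-1-q)$, so that

$$L=p\big(I(v_0)-I(v_1)\big)\sim pq\sqrt\ell.\tag{A.2}$$

Let $U$ be an independent $N_p(0,AI)$ vector, and let $\mathcal B(u)=\{y:|y-u|^2\le p(1-\ell^{-3})\}$.

LEMMA 1. *For fixed $n$, the points $c_1,\dots,c_N$ can be chosen with the following properties.*

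(a) *For each pair in (A.1), the total variation distance between the laws of $X(\sigma,H)$ and $U+H\zeta+\sigma Z$ tends to $0$.*

(b) *Let $x'=X(1,J+1)$. For any sequence of Markov kernels $\mu$ on $\mathbb R^p$, we have $\mu_{x'}(\mathcal B(c))\le e^{-L}$ with probability tending to $1$.*

(c) *There are targets $\hat c^B$ for which the probability under $\Pi_p$ that $\hat c^B\ne c_B$, averaged over the blocks, tends to $0$.*

The proof uses two standard devices of information theory: random coding with threshold decoding (Shannon [19]) and the approximation of output distributions (Han and Verdú [11]). The abrupt change of the Bayes risk with the noise level for priors of this kind is also known; see Merhav, Guo and Shamai [17] and Niles-Weed and Zadik [18].

PROOF. Draw the $c_j$ independently from the law of $U$. Fix a pair in (A.1), and let $v=v(\sigma,H)\geq v_0$. Let $V=H\zeta+\sigma Z$ have density $f$, and let $Y=U+V$ have density $Q$. Put

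$$\mathcal T=\{(u,y):f(y-u)\le e^{pI(v)+\rho}Q(y)\}.$$

We first show that

$$P\{(U,Y)\in\mathcal T\}\to1.\tag{A.3}$$

Write

$$\log\frac{f(V)}{Q(Y)}=\log\frac{f(V)}{\phi_v(V)}+\log\frac{\phi_v(V)}{\phi_{A+v}(Y)}+\log\frac{\phi_{A+v}(Y)}{Q(Y)}.$$

The second term is $pI(v)+O_P(\sqrt p)$ by Chebyshev's inequality, since $qH^4\to0$. The exponential of the third term has mean $1$. The positive part of the first term has mean at most $1+\mathrm{KL}(f\|\phi_v)$. Also $\mathrm{KL}(f\|\phi_v)\le\mathrm{KL}(f\|\phi_{\sigma^2})$, because $\phi_v$ has the same covariance as $f$. In one coordinate, the likelihood ratio of $f$ to $\phi_{\sigma^2}$ is

$$1-q+q\cosh(HV_i/\sigma^2)e^{-H^2/(2\sigma^2)}.$$

Given $\zeta_i=0$, its logarithm has nonpositive mean by Jensen's inequality. Given $\zeta_i\ne0$, the ratio is at most $1+qe^{H^2/2+H|Z_i|}$. We have $qe^{H^2/2}\le\exp(-\ell^{3/4}/2)$ and $H\le\sqrt\ell$. The inequality $\log(1+y)\le y^w/w$, with $w=\ell^{-1/2}$, now gives

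$$\mathrm{KL}(f\|\phi_{\sigma^2})\le pq\sqrt\ell\,\exp(-\ell^{1/4}/2)\,Ee^{|Z_1|}=o(\sqrt p).$$

Since $\rho/\sqrt p\to\infty$, (A.3) follows.

(a) Given the points, $X(\sigma,H)$ has density $\hat Q(y)=N^{-1}\sum_jf(y-c_j)$, whose expectation is $Q(y)$. The part of this average contributed by terms with $(c_j,y)\in\mathcal T$ has variance at most $N^{-1}e^{pI(v)+\rho}Q(y)^2\le e^{-\rho}Q(y)^2$. Hence

$$E\int|\hat Q-Q|\le e^{-\rho/2}+2P\{(U,Y)\notin\mathcal T\}\to0.$$

(b) Call $u$ regular if $\big||u|^2/A-p\big|\le\rho$. Then $U$ is regular with probability tending to $1$, and its density at regular points is at most $(2\pi eA)^{-p/2}e^{\rho/2}$. A ball of squared radius $p(1-\ell^{-3}/2)$ has volume at most $(2\pi e)^{p/2}\exp(-p\ell^{-3}/4)$. Also $N\le2(1+A)^{p/2}e^{2\rho}$. So the expected number of regular $c_j$ in such a ball is at most

$$2\exp\big(p\ell^{-5}/2+5\rho/2-p\ell^{-3}/4\big)\le1,$$

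and the probability that there are $p^2$ or more is at most $1/(p^2)!$. Every ball $\mathcal B(y)$ which contains a regular point lies in one of these larger balls with center in $p^{-1}\mathbb Z^p\cap[-p,p]^p$. There are $(2p^2+1)^p$ such centers. Therefore, with probability tending to $1$,

$$\text{every }\mathcal B(y)\text{ contains at most }p^2\text{ regular points }c_j.\tag{A.4}$$

Fix points satisfying (A.4). Let $\mathcal E$ be the event that $c$ is regular and $(c,x')\in\mathcal T$, for the third pair in (A.1). For any kernel $\mu$,

$$E\big[1_{\mathcal E}\,\mu_{x'}(\mathcal B(c))\big]\le\frac{e^{pI(v_1)+\rho}}N\int Q(y)\sum_{c_j\text{ regular}}\mu_y(\mathcal B(c_j))\,dy\le p^2e^{-L-\rho}.$$

By Markov's inequality, the exceptional probability in (b) is at most $P(\mathcal E^c)+p^2e^{-\rho}$. The mean of $P(\mathcal E^c)$ over the choice of points tends to $0$ by (A.3).

(c) Let $\iota_B(u,y)=\log\{\phi_{v_0}(y-u)/\phi_{A+v_0}(y)\}$, computed from the $p-n$ coordinates outside $B$. Take for $\hat c^B$ the $B$-coordinates of the first $c_j$ with $\iota_B(c_j,X)>\log N+\rho$, or $0$ if there is none. A point other than the selected one is independent of $X$ and satisfies $Ee^{\iota_B(c_j,X)}=1$. The probability that any such point passes the test is therefore at most $e^{-\rho}$.

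For the selected point, given $\sigma$, the variable $\iota_B(c,X)$ has variance $O(p)$ and mean

$$(p-n)\Big\{I(v_0)+\frac{A\big((1+q)^2-\sigma^2\big)}{2v_0(A+v_0)}\Big\}.$$

Hence $\iota_B(c,X)-\log N\ge\frac12p(1+q-\sigma)-2\rho-O_P(\sqrt p)$. Since $p(1+q-\sigma)$ is uniform on $[0,\ell^3\rho]$, the selected point passes with probability tending to $1$. These bounds are the same for all blocks.

We have shown that (A.4) holds with probability tending to $1$, and that the three distances in (a), the probability $P(\mathcal E^c)$ and the average error in (c) have means tending to $0$. By Markov's inequality, some nonrandom choice of the points for each $p$ has all the required properties. ∎

### *Bayes risk under $\Pi_p$*

Fix points as in Lemma 1. Let $\delta=\delta_p$ be gradient estimators with $D^2=\operatorname{MCR}(\delta)\le\ell$. Put

$$F(\sigma,H)=E\{\Psi(X(\sigma,H))\mid c,\zeta\}.$$

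By (2.2) and the Poincaré inequality,

$$\Psi(X(\sigma,H))=F(\sigma,H)+O_P(\sqrt{p\ell})=F(\sigma,H)+o_P(pq).\tag{A.5}$$

LEMMA 2. *The values of $F$ at the three pairs (A.1) differ by $o_P(pq)$.*

PROOF. Let $h(z)=E\bar\Psi(U+z)$. By (2.2) and (2.3),

$$|\partial_ih|\le\sqrt\ell,\qquad|\partial_i^2h(z)|=|E\,b_i(U+z)U_i|/A\le\sqrt{\ell/A}=\ell^{-2}.$$

For each pair, $H\zeta+\sigma Z$ is distributed as $V_0+Z$, where $V_0=H\zeta+(\sigma^2-1)^{1/2}W$ has independent centered coordinates of variance at most $2q\ell$. The Poincaré inequality, applied given $V_0$, and the Efron-Stein inequality give

$$E\{\Psi(U+V_0+Z)-h(V_0)\}^2\le4(A+1)p\ell,\qquad\operatorname{Var}h(V_0)\le2pq\ell^2.$$

Both bounds are $o(p^2q^2)$, since $p^2q^2=p\ell^8$. Replacing the coordinates of $V_0$ by $0$ one at a time, and using Taylor's formula, we get $|Eh(V_0)-h(0)|\le pq/\ell$. Thus $\Psi(U+H\zeta+\sigma Z)=h(0)+o_P(pq)$. By Lemma 1(a), the same is true of $\Psi(X(\sigma,H))$, and by (A.5) it is true of $F(\sigma,H)$. ∎

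PROOF OF THEOREM 3.1. (i) The risk of $\delta^d$ in the block $B$ is the mean of $R(d,\theta_B-\hat c^B)$. The function $R(d,\cdot)$ is bounded and continuous. The vector $\theta_B-c_B$ has the same law for all blocks and tends to $0$ in probability. So (i) follows from Lemma 1(c).

For the other two parts, let $D^2\le\gamma\ell$, and define a function of $(c,\zeta)$ by

$$a=\frac{F(1,J)-F(1+q,J)}{pq}.$$

By (2.3) and the heat equation, $\partial_\sigma F(\sigma,J)=\sigma E\{\operatorname{div}b(\theta)\mid c,\zeta,\sigma\}$, with $\theta$ as in (3.1). Since $|\partial_ib_i|\le2\sqrt\ell$, averaging over $\sigma$ gives $p^{-1}E\{\operatorname{div}b(\theta)\mid c,\zeta\}=-a+O(q\sqrt\ell)$. From (2.2) and Jensen's inequality,

$$p^{-1}E\{R(\delta,\theta)\mid c,\zeta\}\ge\big(1-a+O(q\sqrt\ell)\big)^2.\tag{A.6}$$

It is therefore enough to prove $a\le\sqrt\gamma+o_P(1)$ for (iii), and $a\le o_P(1)$ for (ii). Note that $\sum_i|\zeta_i|=|\zeta|^2=pq(1+o_P(1))$.

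(iii) By (2.2) and (2.3),

$$F(1,J)-F(1,J')=\bar\Psi(c+J\zeta)-\bar\Psi(c+J'\zeta)\le D(J'-J)|\zeta|^2.$$

Here $D(J'-J)\le\sqrt{\gamma\ell}\,(2+q)/(2J)\to\sqrt\gamma$. By Lemma 2, $F(1,J')=F(1+q,J)+o_P(pq)$. Hence $a\le\sqrt\gamma+o_P(1)$.

(ii) Let $\Psi$ be given by (2.1), and let $\nu_x(dt)=e^{-\Psi(x)}\phi(x-t)\nu(dt)$ be the posterior distribution. Put

$$x=X(1,J),\qquad x'=X(1,J+1)=x+\zeta,$$

and let $T$ have the law $\nu_x$, given $(c,\zeta,Z)$. Fix $a_0>0$ and let $\mathcal G=\{a>a_0\}$. We show that $P(\mathcal G)\to0$ by bounding $\mathrm{KL}(\nu_x\|\nu_{x'})$ from below and from above.

By the definition of $\Psi$, the variable

$$\exp\{q(T-x)\cdot Z-\Psi(x+qZ)+\Psi(x)-q^2|Z|^2/2\}$$

has mean $1$. Since $x+qZ=X(1+q,J)$, Markov's inequality and (A.5) give

$$(T-x)\cdot Z\le-ap+o_P(p).\tag{A.7}$$

The distribution $\nu_x$ has mean $\delta(x)$, and its covariance matrix is the Jacobian of $\delta$ at $x$. Integration by parts is justified because $\partial_i\delta_i\ge0$, and it gives $E_\theta\partial_i\delta_i=1+\partial_ib_i\le D$. Hence

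$$E|T-x|^2=E|g(x)|^2+E\operatorname{div}\delta(x)\le5p\ell.\tag{A.8}$$

Let $\lambda=\ell^{-2}$ and $y=x'+\lambda(T-x')$. Then $y-c=Z+\lambda(T-x)+(J+1-\lambda)\zeta$. From (A.7) and (A.8),

$$\begin{aligned}|y-c|^2&=|Z|^2+2\lambda(T-x)\cdot Z+O_P\big(\lambda^2p\ell+p\sqrt{q\ell}\big)\\&\le p-2\lambda ap+o_P(\lambda p).\end{aligned}$$

Since $\ell^{-3}=o(\lambda)$, the probability that $\mathcal G$ occurs and $y\notin\mathcal B(c)$ tends to $0$. Put

$$S=\{t:x'+\lambda(t-x')\in\mathcal B(c)\}.$$

We have shown that $\nu_x(S)=1-o_P(1)$ on $\mathcal G$. Next apply Lemma 1(b), taking for $\mu_{x'}$ the image of $\nu_{x'}$ under $t\mapsto x'+\lambda(t-x')$. It shows that $\nu_{x'}(S)\le e^{-L}$ with probability tending to $1$. The data processing inequality gives

$$\mathrm{KL}(\nu_x\|\nu_{x'})\ge\nu_x(S)\log\frac1{\nu_{x'}(S)}-\log2,$$

so the divergence is at least $(1-o_P(1))L$ on $\mathcal G$. The divergence is nonnegative, and $\mathcal G$ is determined by $(c,\zeta)$. It follows that

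$$E\{\mathrm{KL}(\nu_x\|\nu_{x'})\mid c,\zeta\}\ge(1-o_P(1))L\quad\text{on }\mathcal G.\tag{A.9}$$

On the other hand, direct calculation gives

$$\mathrm{KL}(\nu_x\|\nu_{x'})=\Psi(x')-\Psi(x)-g(x)\cdot\zeta+|\zeta|^2/2.$$

By Lemma 2 and (2.2), its conditional mean satisfies

$$F(1,J+1)-F(1,J)-b(c+J\zeta)\cdot\zeta+|\zeta|^2/2\le-apq+(D+\tfrac12)|\zeta|^2+o_P(pq).$$

By (A.2), this is at most $(\sqrt\gamma+o_P(1))L$ on $\mathcal G$. Since $\gamma<1$, comparison with (A.9) shows that $P(\mathcal G)\to0$. As $a_0$ was arbitrary, $a\le o_P(1)$, and (ii) follows from (A.6). ∎

### *Bayes risk of $\delta^\Pi$*

LEMMA 3. *Uniformly over compactly supported priors $\Pi$,*

$$r(\delta^\Pi,\Pi)\le\inf_\delta r(\delta,\Pi)+O(1/\ell).$$

PROOF. We use a finite-difference form of the relation between relative entropy and mismatched estimation (Verdú [21]). Let $\theta$ have the law $\Pi$, and let $\nu$ be the convolution of $\Pi$ with the law of $\xi$. For $\pi\in\{\Pi,\nu\}$ and $t>0$, put

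$$\Lambda_\pi(t)=E\log\int\exp\{-|t(\theta-z)+Z|^2/2\}\,\pi(dz).$$

Divergence is nonnegative, and $\nu\ge(1-\epsilon)^p\Pi$. Therefore

$$\Lambda_\nu(t)\le\Lambda_\Pi(t),\qquad\Lambda_\nu(1)\ge\Lambda_\Pi(1)-2p\epsilon.\tag{A.10}$$

Let $T$ be drawn from the posterior computed from the prior $\pi$ and the observation $t\theta+Z$. Let $m_\pi(t)$ be the mean squared error of the mean of this posterior, and let $w_\pi(t)$ be the expected trace of its covariance. Then $E|\theta-T|^2=m_\pi(t)+w_\pi(t)$. Integration by parts gives $E(\theta-T)\cdot Z=-tw_\pi(t)$. Jensen's inequality with respect to the posterior now yields

$$\Lambda_\pi(u)-\Lambda_\pi(t)\ge\tfrac12(t^2-u^2)m_\pi(t)-\tfrac12(t-u)^2w_\pi(t).\tag{A.11}$$

We have $w_\Pi=m_\Pi$. By (2.5), both $m_\nu(1)$ and $w_\nu(1)=E(\delta^\Pi-\theta)\cdot Z$ are at most $p(K+4)^2$.

Let $h=p^{-1/2}\ell^{-1}$. Apply (A.11) to $\nu$ with $(t,u)=(1,1-h)$, and to $\Pi$ with $(t,u)=(1-h,1)$. Together with (A.10), this gives

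$$hm_\nu(1)-h^2p(K+4)^2\le\Lambda_\Pi(1-h)-\Lambda_\Pi(1)+2p\epsilon\le hm_\Pi(1-h)+2p\epsilon.$$

Hence

$$m_\nu(1)\le m_\Pi(1-h)+O(p/\ell).\tag{A.12}$$

The number $m_\Pi(1-h)$ is the Bayes risk when the noise has standard deviation $\sigma=1/(1-h)$. Take the Bayes estimate for unit noise, and project it onto the ball of radius $2\sqrt p$ about the observation. Under unit noise, the loss of the projected estimate is at most $(|Z|+2\sqrt p)^2$, and the projection does not increase the loss when $|Z|\le2\sqrt p$. So this loss has mean at most $m_\Pi(1)+O(1)$ and second moment $O(p^2)$. The chi-square divergence of $N_p(0,\sigma^2I)$ from $N_p(0,I)$ is

$$\big(1-(\sigma^2-1)^2\big)^{-p/2}-1=O(\ell^{-2}).$$

By the Cauchy-Schwarz inequality, changing the noise level to $\sigma$ changes the mean loss by $O(p/\ell)$. Thus $m_\Pi(1-h)\le m_\Pi(1)+O(p/\ell)$. With (A.12), this proves the lemma. ∎

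### *A univariate restricted Bayes rule*

The existence and discreteness of the measure in the next lemma are essentially known (Bickel [3], Bickel and Collins [4]). The last step adapts the argument of Blackwell and Girshick [5] that a Bayes estimator is not unbiased. We give a proof of the form that we need.

LEMMA 4. *Let $M>1$. There is a finite measure $\nu_1$ on $\mathbb R$ such that the Bayes rule $d_*$ for $[0]+\nu_1$ satisfies $R(d_*,\theta)\le M$ for all $\theta$, with equality $\nu_1$-almost everywhere. Moreover, $\nu_1$ has an atom $z_0\ne0$ such that $d_*$ has nonzero bias at one or both of the points $0$ and $z_0$.*

PROOF. For a finite measure $\nu$ with mass $|\nu|$ and $m=\nu*\phi$, Brown's identity [6] gives

$$\mathcal R(\nu)=\inf_d\int R(d,\theta)\,\nu(d\theta)=|\nu|-\int m'^2/m.$$

With $\nu=[0]+\nu_1$, we maximize

$$\mathcal R(\nu)-M|\nu_1|=1-\int m'^2/m-(M-1)|\nu_1|$$

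over finite measures $\nu_1$. A maximizing sequence has bounded mass, and so has a vaguely convergent subsequence. Along it, $m$ and $m'$ converge pointwise. By Fatou's lemma the limit is a maximizer. Let $d_*$ be the corresponding Bayes rule.

Let $\mu=[\theta]$ or $\mu=-\nu_1$, and let $d_t$ be Bayes for $\nu+t\mu$, $0<t<1$. Then $d_t\to d_*$ pointwise as $t\to0$, and

$$t\int R(d_t,z)\,\mu(dz)\le\mathcal R(\nu+t\mu)-\mathcal R(\nu)\le tM\mu(\mathbb R).$$

For $\mu=[\theta]$, Fatou's lemma gives $R(d_*,\theta)\le M$. For $\mu=-\nu_1$, we obtain

$$R(d_t,0)+(1-t)M|\nu_1|\le\mathcal R(\nu-t\nu_1)\le R(d_*,0)+(1-t)\int R(d_*,z)\,\nu_1(dz).$$

Fatou's lemma now gives $\int R(d_*,z)\,\nu_1(dz)\ge M|\nu_1|$. This proves the first assertion.

We have $\nu_1\ne0$, since the rule $d=0$ has unbounded risk. From $R(d_*,0)+M|\nu_1|=\mathcal R(\nu)\le1+|\nu_1|$ we get $R(d_*,0)<1$. The risk function is analytic, so the set where it equals $M$ is countable. Thus $\nu_1$ is purely atomic and has no atom at $0$.

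Suppose that $d_*$ were unbiased at $0$ and at every atom of $\nu_1$. Under the prior $\nu/|\nu|$, the square integrable variable $d_*(X)-\theta$ would have conditional mean zero given $\theta$, and also given $X$. Hence

$$E\big[(d_*(X)-\theta)(\arctan d_*(X)-\arctan\theta)\big]=0.$$

This forces $d_*(X)=\theta$ almost surely, which contradicts $R(d_*,\theta)=M$ at the atoms of $\nu_1$. ∎
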